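# A Short Proof of the Mangasarian–Ren Error Bound for the Linear Complementarity Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mangasarian and Ren showed that the sum of two natural residuals is a global error bound for every solvable monotone linear complementarity problem. This note proves their theorem by a single application of Hoffman's lemma on linear inequalities. The proof uses no local error bound, no square root estimate and no division into cases. The same linear system also gives their two principal bounds for solvable problems that need not be monotone: the bound for $R_0$-matrices, and the removal of the square root from the Mangasarian–Shiau bound whenever that bound holds.

## 1 Introduction

Given $M\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, the linear complementarity problem LCP$(M,q)$ asks for a point of the set

$$\bar X:=\{x\mid x\ge 0,\ Mx+q\ge 0,\ x(Mx+q)=0\}. \tag{1}$$

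Throughout, $\bar X$ is assumed nonempty, and $d(x)$ is the distance from $x$ to $\bar X$. Two computable quantities that vanish exactly on $\bar X$ are

$$r(x):=\|x-(x-Mx-q)_+\|=\|\min\{x,\ Mx+q\}\| \tag{2}$$

and

$$s(x):=\|(-Mx-q,\ -x,\ x(Mx+q))_+\|. \tag{3}$$

The principal result of Mangasarian and Ren [MaR93, Corollary 2.2] is that, for positive semidefinite $M$, a constant multiple of $r(x)+s(x)$ bounds $d(x)$ on all of $\mathbb R^n$. Their proof joins two earlier theorems. The local bound $r(x)$ of Robinson and of Luo and Tseng ([Rob81], [LuT92]) handles small residuals. The global bound $s(x)+s(x)^{1/2}$ of Mangasarian and Shiau [MaSh86] handles the rest.

The proof given here (Theorem 2.1) needs neither theorem. Its only tool is Hoffman's lemma [Hof52], which underlies both of them and whose standard proof is included. The difficulty in using that lemma directly is that the complementarity pattern suggested by a point $x$ may belong to no solution. We multiply $q$ by a variable $t\in[0,1]$, which makes every pattern feasible, and let one fixed solution supply the missing fraction $1-t$. The same system gives Theorems 2.1 and 2.2 of [MaR93]. Section 3 compares the argument with earlier ones and identifies the ingredients that are borrowed.

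The notation is that of [MaR93]. Thus $xy$ is a scalar product, $x_+$ has components $\max\{x_i,0\}$, and minima of vectors are taken componentwise. The problem is monotone when $M$ is positive semidefinite, meaning $xMx\ge0$ for all $x$; symmetry is not required. A change of norms alters $d$, $r$ and $s$ only by bounded factors. The results therefore hold for all norms, and we take $\|\cdot\|$ to be the $\infty$-norm.

## 2 Global and Local Error Bounds from One Linear System

**Definition 2.1** *A **residual** is a nonnegative function $e$ on $\mathbb R^n$ that vanishes on $\bar X$. It is a **global error bound** if, for some $\tau>0$, the inequality $d(x)\le\tau e(x)$ holds for all $x$. It is a **local error bound** if, for some $\tau>0$ and $\epsilon>0$, that inequality holds whenever $e(x)\le\epsilon$.*

In the following classical lemma, an equation may be included as a pair of inequalities.

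**Lemma 2.1** ([Hof52]) *If the system $Au\le b$ is solvable, there is a $\sigma>0$ such that for every $u$ some solution $p$ satisfies $\|u-p\|\le\sigma\|(Au-b)_+\|$.*

**Proof.** Let $p$ be the Euclidean projection of $u$ on the solution set, and suppose $p\neq u$. Then $u-p$ is a nonnegative combination of rows of $A$ that are active at $p$. By Carathéodory's theorem these rows can be taken linearly independent. Call their index set $K$, so that $u-p=A_K^T\lambda$, $\lambda\ge0$ and $A_Kp=b_K$. There are finitely many independent sets of rows, so $\|\lambda\|_1\le\sigma\|A_K^T\lambda\|_2$ with $\sigma$ depending only on $A$. Hence

$$\|u-p\|_2^2=\lambda(A_Ku-b_K)\le\sigma\|u-p\|_2\,\|(Au-b)_+\|.$$

Divide by $\|u-p\|_2$ and use $\|u-p\|\le\|u-p\|_2$. **Q.E.D.**

The second assertion of the next theorem is the Mangasarian–Ren bound.

**Theorem 2.1** *Let $M$ be any matrix, fix $\bar x\in\bar X$, and put*

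$$\bar w:=M\bar x+q,\qquad g(x):=\bar wx+\bar x(Mx+q).$$

*There is a $\tau>0$ such that*

$$d(x)\le\tau\,(r(x)+g(x)_+)\qquad\text{for all }x\in\mathbb R^n. \tag{4}$$

*If $M$ is positive semidefinite, then $g(x)_+\le s(x)$, and so $r(x)+s(x)$ is a global error bound.*

**Proof.** For each $I\subseteq\{1,\dots,n\}$ consider the following linear system in $(y,t)\in\mathbb R^n\times\mathbb R$:

$$y\ge0,\quad My+tq\ge0,\quad y_i=0\ \ (i\in I),\quad (My+tq)_i=0\ \ (i\notin I),\quad 0\le t\le1, \tag{5}$$

$$\bar wy+\bar x(My+tq)\le0. \tag{6}$$

Each of these $2^n$ systems is solved by $(0,0)$. Let $\sigma$ be the largest of their constants in Lemma 2.1.

If $(y,t)$ solves (5)–(6), then $z:=y+(1-t)\bar x$ belongs to $\bar X$. Indeed, $z\ge0$ and $Mz+q=(My+tq)+(1-t)\bar w\ge0$. Since $y(My+tq)=0$ and $\bar x\bar w=0$, we also have

$$0\le z(Mz+q)=(1-t)\,[\bar wy+\bar x(My+tq)]\le0.$$

Now let $x$ be given, put $w:=Mx+q$, and choose $I=I(x):=\{i\mid x_i\le w_i\}$. By (2), every $x_i$ and $w_i$ is at least $-r(x)$, while $|x_i|\le r(x)$ for $i\in I$ and $|w_i|\le r(x)$ for $i\notin I$. Thus $(x,1)$ violates each constraint of (5) by at most $r(x)$, and it violates (6) by $g(x)_+$. Lemma 2.1 gives a solution $(y,t)$ within distance $\sigma(r(x)+g(x)_+)$ of $(x,1)$. For the corresponding $z$,

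$$d(x)\le\|x-z\|\le\|x-y\|+(1-t)\|\bar x\|\le\sigma(1+\|\bar x\|)\,(r(x)+g(x)_+).$$

This is (4). If $M$ is positive semidefinite, then

$$0\le(x-\bar x)M(x-\bar x)=(x-\bar x)(w-\bar w)=xw-g(x), \tag{7}$$

so $g(x)_+\le(xw)_+\le s(x)$. **Q.E.D.**

**Remark 2.1** The roles of $t$ and of (6) are visible when $n=1$, $M=0$ and $q=1$, so that $\bar X=\{0\}$. A point $x>1$ has $I(x)=\emptyset$, a pattern that belongs to no solution. System (5) is still feasible, with $t=0$ and any $y\ge0$. Inequality (6) then forces $y=0$.

The main proof is now complete. The rest of this section recovers the nonmonotone results from (5) alone.

Applied to (5), Lemma 2.1 gives a $\sigma_0>0$ with the following property. For each $x$ there is a solution $(y,t)$ of (5), with $I=I(x)$, such that

$$\|x-y\|\le\sigma_0r(x),\qquad 1-t\le\sigma_0r(x). \tag{8}$$

Let $X_I:=\{z\mid (z,1)\text{ solves (5)}\}$. The union of these polyhedra is $\bar X$. If $(y,t)$ solves (5) and $t>0$, then $y/t\in X_I$.

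**Theorem 2.2** *Let $M$ be any matrix, with $\bar X\ne\emptyset$.*

1. ([Rob81], [LuT92]) *The residual $r(x)$ is a local error bound.*
2. ([MaR93, Theorem 2.2]) *If $s(x)+s(x)^{1/2}$ is a global error bound, then so is $r(x)+s(x)$.*

**Proof.** Let $\tau_1$ be the largest constant of Lemma 2.1 among the systems defining the nonempty sets $X_I$. If $\sigma_0r(x)<1$, then $t>0$ in (8), so $X_{I(x)}$ is nonempty. The point $x$ violates the constraints of this set by at most $r(x)$. Hence $d(x)\le\tau_1r(x)$, which proves part 1.

For part 2 it remains to consider $\sigma_0r(x)\ge1$. Then $s(x)^{1/2}\le1+s(x)\le\sigma_0r(x)+s(x)$. The assumed bound $d(x)\le\tau(s(x)+s(x)^{1/2})$ therefore gives $d(x)\le\tau(\sigma_0r(x)+2s(x))$. **Q.E.D.**

**Definition 2.2** *$M$ is an $R_0$-matrix if LCP$(M,0)$ has no nonzero solution.*

**Theorem 2.3** ([MaR93, Theorem 2.1]) *If $M$ is an $R_0$-matrix and $\bar X\neq\emptyset$, then $r(x)$ is a global error bound.*

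**Proof.** An unbounded polyhedron $X_I$ would contain a ray with direction $u\ne0$. Then $(u,0)$ would solve (5), and $u$ would solve LCP$(M,0)$. Hence $\rho:=\sup\{\|z\|\mid z\in\bar X\}$ is finite.

Given $x$, take $(y,t)$ as in (8). Then $y=tz$ for some $z\in\bar X$. If $t>0$, take $z=y/t$. If $t=0$, the $R_0$ property gives $y=0$, and any $z\in\bar X$ will do. Therefore

$$d(x)\le\|x-y\|+(1-t)\|z\|\le\sigma_0(1+\rho)\,r(x).$$

**Q.E.D.**

## 3 Comparisons with Earlier Residuals and Proofs

For monotone problems, (4) is sharper than the bound it was used to prove, because it can be reversed.

**Corollary 3.1** *Let $M$ be positive semidefinite, and let $\bar x$ and $g$ be as in Theorem 2.1. There are positive $c$ and $\tau$ such that*

$$c\,(r(x)+g(x)_+)\le d(x)\le\tau\,(r(x)+g(x)_+)\qquad\text{for all }x\in\mathbb R^n.$$

**Proof.** The upper bound is (4). The function $r+g_+$ is globally Lipschitz because $g$ is affine, and it vanishes on $\bar X$ because $g_+\le s$. Comparing its values at $x$ and at a nearest solution gives the lower bound. **Q.E.D.**

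**Remark 3.1** The lower bound can fail for $r+s$. With $n=1$, $M=1$ and $q=0$, we have $d(x)=|x|$ and $s(x)\ge x^2$. On the other hand, $g$ is defined through a solution, so $r+s$ remains the quantity that can be evaluated from the data. Without monotonicity, (4) still holds, but its right side need not vanish on all of $\bar X$.

**Remark 3.2** Traced back to linear inequalities, the proof of the monotone bound in [MaR93] has three stages.

1. The local bound is obtained by splitting the problem into polyhedral pieces. Hoffman's lemma covers the pieces that contain a solution, and $r$ is shown to stay away from zero on the others.
2. The bound of [MaSh86] is obtained by describing $\bar X$ as a polyhedron, one of whose conditions is equivalent to $(M+M^T)(x-\bar x)=0$. A second Hoffman estimate is applied, and bounding the violation of this equation produces a square root.
3. The two bounds are joined, and the square root is removed, by comparing $r(x)$, $s(x)$ and the threshold of the local bound.

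The proof of Theorem 2.1 keeps only the splitting and the Hoffman estimate of the first stage. It has no infeasible pieces to treat, and the second and third stages are replaced by the formula for $z$ and the one-line inequality (7).

**Remark 3.3** Several ingredients are known.

- Using Hoffman's lemma on each of finitely many pieces is the method of [Rob81].
- Identity (7) is classical. It underlies the polyhedral description of the monotone solution set ([AdG75], [MaSh86]).
- A scalar multiplier on $q$ appears in homogeneous algorithms for the LCP, such as that of Ye [Ye97].
- Dolgopolik [Dol23, Theorem 4 and Corollary 1] shows that a piecewise affine function has a global error bound when all the linear systems in its min-max representation are feasible, and in particular when it is positively homogeneous.

The closest general theory is Gowda's criterion for global error bounds in terms of recession functions [Gow96], described and extended in [Dol23]. The case $t=0$ of (5)–(6) concerns such recession directions. Letting $t$ range over $[0,1]$ treats points and directions together, so no such criterion is needed.

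The contribution of this note is the system (5)–(6), together with the map $(y,t)\mapsto y+(1-t)\bar x$ from its solutions into $\bar X$. I am not aware of an earlier use of this construction for error bounds.

## 4 Conclusion

Table 1 collects the estimates proved above. Each assumes $\bar X\neq\emptyset$.

**Table 1. Bounds on $d(x)$, up to a Constant Factor**

| Hypothesis | Bound | Validity | Proved in |
|---|---|---|---|
| $M$ positive semidefinite | $r+s$ | global | Theorem 2.1 |
| $M$ positive semidefinite | $r+g_+$ | global, upper and lower | Corollary 3.1 |
| $M$ arbitrary | $r+g_+$ | global, upper only | Theorem 2.1 |
| $M$ arbitrary | $r$ | local | Theorem 2.2 |
| $s+s^{1/2}$ is a global bound | $r+s$ | global | Theorem 2.2 |
| $M$ an $R_0$-matrix | $r$ | global | Theorem 2.3 |

As in [MaR93], the constants depend on the problem data, and no efficient way of computing them is claimed. The distance estimate (4) holds for every matrix. Monotonicity enters the Mangasarian–Ren bound only through the inequality $g(x)\le x(Mx+q)$.
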